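# How many unselected observations does the kernel approach to the sample selection intercept need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan (2023) estimates the intercept of the sample selection model by a boundary regression on the rank of the selection index, and shows that estimating the ranks costs nothing asymptotically. This paper determines how far that property extends when the regressors of an unselected unit are recorded only with probability $\pi$. With known slopes, I obtain the minimax rate for every $\pi\in[0,1]$, assuming that the selection bias has smoothness $s\ge2$ in the rank and that the nonselection probability at distance $t$ from the top rank is $O(t^\alpha)$, $0\le\alpha\le1$. For $s=2$ and $\alpha=0$, the local linear rate $n^{-2/5}$ is attainable if and only if $n\pi$ is at least of order $n^{3/5}$. Below this threshold the rate is $\min\{n^{-1/2}\pi^{-1/4},n^{-1/3}\}$, and the loss persists when the bias function is known and linear near the boundary. For intermediate $\pi$, I also derive the exact local asymptotic minimax variance. This requires a twice continuously differentiable bias with nonzero boundary slope, a smoothly varying tail of index $\alpha\in(0,1)$, and an overlap condition. A data-driven estimator with a Bessel kernel attains the bound and has a centered normal limit.

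## 1 Introduction

The sample selection model (Heckman, 1979) describes an outcome that is seen only for units that participate. Its intercept is needed whenever mean outcomes are compared across groups or treatments. Without distributional restrictions, the intercept is identified through units whose selection index is so large that participation is nearly certain (Chamberlain, 1986). The estimators of Heckman (1990) and Andrews and Schafgans (1998) average over such units.

Pan (2023) replaces the index by its population rank, which turns the problem into regression at a boundary. If the selection bias is smooth in the rank, a local constant fit converges at rate $n^{-1/3}$ and a local linear fit at rate $n^{-2/5}$. A central result of that paper is that empirical ranks give the same limit distributions as true ranks. Goh (2018) had earlier proposed a related rank-based estimator and shown the usual nonparametric rate to be minimax under his conditions.

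Population ranks depend on the regressors of the units that are *not* selected. Once the slopes are given, this is the only use the kernel approach makes of those units. Their regressors are often the costly part of the data: payroll records omit nonworkers, and survey nonrespondents must be traced. Since the ranks are free when all of these regressors are recorded, one may ask how many can be dropped, and whether another estimator could manage with fewer.

In this paper, I record the regressors of each unselected unit with probability $\pi$ and answer both questions. The case $\pi=1$ is Pan's setting, and $\pi=0$ is a truncated sample. There are three contributions.

First, I prove a lower bound for all estimators. Suppose the bias has smoothness $s\ge2$ and the nonselection probability at distance $t$ from the top rank is $O(t^\alpha)$, with $\alpha\in[0,1]$. Writing $N=n\pi$, the bound is as follows.

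| Size of the subsample | Rate | Case $s=2$, $\alpha=0$ |
|---|---|---|
| $N\le n^{(1+\alpha)/(3+2\alpha)}$ | $n^{-(1+\alpha)/(3+2\alpha)}$ | $n^{-1/3}$ for $N\le n^{1/3}$ |
| intermediate | $(n^{1+\alpha}N)^{-1/(4+2\alpha)}$ | $(nN)^{-1/4}$ |
| $N\ge n^{(2s-1-\alpha)/(2s+1)}$ | $n^{-s/(2s+1)}$ | $n^{-2/5}$ for $N\ge n^{3/5}$ |

The last column corresponds to Pan's theorem for the local linear estimator, which places no rate on the nonselection probability. His two rates are thus the two ends of one scale, and in the worst case the gain from $n^{-1/3}$ to $n^{-2/5}$ is impossible without the unselected units. If the index has a tail at least as heavy as that of the selection disturbance ($\alpha=1$), the selected units alone deliver $n^{-2/5}$. No further smoothness lets them deliver more.

Second, I show that local polynomial regression on reweighted ranks attains the bound when the slopes are known or estimated accurately enough. Under similar conditions, Pan's limit distribution for the intercept survives with $N$ of order $n^{3/5}$.

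Third, I find the exact efficiency bound in the intermediate range, for known slopes, $s=2$, $\alpha\in(0,1)$ and the regularity conditions of Section 4. In this range the bandwidth balances two variances, one from the outcomes and one from the ranks, and the smoothing bias is negligible. The optimal kernel is the derivative of a Bessel-type function. Both the kernel and the bandwidth can be chosen from the data, and the resulting $t$ test needs no undersmoothing.

Section 2 describes the model and earlier work. Section 3 gives the minimax rate, Section 4 treats efficiency, and Section 5 concludes. Proofs are in the Appendix.

## 2 The model and existing estimators

### 2.1 The model

The units $i=1,\dots,n$ are independent draws from

$$D_i=1\{W_i>\varepsilon_i\},\qquad W_i=X_i'\beta_0,\qquad Y_i=D_i(\mu_0+Z_i'\theta_0+U_i).\tag{1}$$

Throughout, $(\varepsilon_i,U_i)$ is independent of $(X_i,Z_i)$, $EU_i=0$, and $\sigma^2=EU_i^2<\infty$. The distribution function $F_W$ of the index is continuous, and $F_W(w)<1$ for all $w$.

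Let $R_i$ be independent Bernoulli variables with known mean $\pi=\pi_n$, independent of everything else. The researcher always sees $(D_i,R_i)$. She sees $(Y_i,X_i,Z_i)$ if $D_i=1$, and she sees $X_i$ if $D_i=0$ and $R_i=1$. Units of these two kinds are called *recorded*.

It is convenient to measure ranks from the top. Put

$$T_i=1-F_W(W_i),\qquad V_i=1-F_W(\varepsilon_i),\qquad Y_i^\circ=\mu_0+U_i.$$

Then $T_i$ is uniform on $(0,1)$, $V_i>0$, and $D_i=1\{T_i<V_i\}$ almost surely. Define

$$q(t)=\Pr(V_i\le t)=\Pr(D_i=0\mid T_i=t),\qquad m(t)=E[Y_i^\circ\mid V_i>t]=E[Y_i^\circ\mid D_i=1,T_i=t].$$

Identification at infinity says that $q(0+)=0$ and $m(0+)=m(0)=\mu_0$. In Pan's notation the selection bias is $G(1-t)=m(t)-\mu_0$, so that $m'(0)=-g(1)$ and $m''(0)=g'(1)$.

### 2.2 The kernel estimators

Let $\hat\beta$ and $\hat\theta$ be preliminary estimators and let $\hat W_i=X_i'\hat\beta$. Sort the recorded units by decreasing $\hat W_i$, breaking ties by label. Write $j\preceq i$ if $j$ comes no later than $i$, and estimate $T_i$ by

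$$\hat T_i=\frac1n\sum_{j\preceq i}\omega_j .$$

The choice $\omega_j=D_j+(1-D_j)R_j/\pi$ gives *weighted ranks*, and $\omega_j=D_j$ gives *selected-only ranks*. The local polynomial estimator of degree $\ell$ is $\hat\mu=\hat b_0$, where

$$(\hat b_0,\dots,\hat b_\ell)=\arg\min_b\sum_{i:D_i=1}\Big(Y_i-Z_i'\hat\theta-\sum_{r=0}^\ell b_r\hat T_i^{\,r}\Big)^2k\Big(\frac{\hat T_i}{h}\Big).\tag{2}$$

For $\pi=1$, $\ell=1$ and weighted ranks, this is Pan's local linear estimator, apart from a change of order $1/n$ in the ranks. All estimators are set to zero when they are undefined.

### 2.3 Other existing results

Regression on empirical ranks goes back to Yang (1981) and Stute (1984). Goh (2018) applies it to the intercept, and Arulampalam, Corradi and Gutknecht (2023) use local polynomials in the rank for nonlinear selection models. Like Pan, these authors observe the regressors of every unit. The last row of the table is the rate of Stone (1980) and Goh (2018), and I claim no novelty for it at $\pi=1$.

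Subsampling of nonrespondents is due to Hansen and Hurwitz (1946), and the weights $\omega_j$ are the usual inverse probability weights (see Manski and Lerman, 1977). Bloom and Killingsworth (1985) study a parametric selection model with truncated data. Cosslett (1981) and Devereux and Tripathi (2009) treat choice-based and combined samples for root-$n$ estimable parameters. Zhang, Chakrabortty and Bradic (2021) allow a vanishing sampling fraction in the opposite situation, where regressors are plentiful and outcomes are scarce. To my knowledge, the first two rows of the table, the thresholds, and the efficiency bound are new.

## 3 The minimax rate

Fix $s\ge2$, $\alpha\in[0,1]$, $L\ge1$ and $t_0\in(0,1/2]$, and let $\ell=\lceil s\rceil-1$. Let $\mathcal P(s,\alpha)$ be the set of laws of model (1) that satisfy the following assumption.

**Assumption 1.** (i) $\sigma^2\le L$. (ii) $q(t_0)\le1/2$, and $q(t)\le Lt^\alpha$ on $(0,t_0]$. (iii) On $[0,t_0]$, $m$ is $\ell$ times differentiable, $|m'|\le L$, and $|m^{(\ell)}(t)-m^{(\ell)}(t')|\le L|t-t'|^{s-\ell}$.

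Part (ii) bounds the upper tail of $\varepsilon_i$ by a multiple of the $\alpha$th power of the upper tail of $W_i$. Every law covered by Theorem 3 of Pan (2023) belongs to $\mathcal P(2,0)$ for some $L$ and $t_0$. Define

$$\bar h_n=\max\{\pi^{1/(2+\alpha)},\,n^{-1/(3+2\alpha)}\},\qquad h_n^*=\min\{\bar h_n,\,n^{-1/(2s+1)}\},\qquad \rho_n=(nh_n^*)^{-1/2}.$$

Then $\rho_n$ is the rate in the table.

### 3.1 Lower bound

**Theorem 1.** *There is a constant $c>0$, depending only on $s$, such that the following hold for every $n$, every $\pi\in[0,1]$ and every estimator $\tilde\mu$, even if $\beta_0$ and $\theta_0$ are known.*

*(i) $\sup_{P\in\mathcal P(s,\alpha)}P(|\tilde\mu-\mu_0|\ge c\rho_n)\ge1/4$.*

*(ii) There are two laws $P_0,P_1\in\mathcal P(s,\alpha)$, depending on $n$ and $\pi$ but not on $\tilde\mu$, such that*

$$\max_{j=0,1}P_j\big(|\tilde\mu-\mu_0|\ge c(n\bar h_n)^{-1/2}\big)\ge1/4 .$$

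*Under both laws $Y_i^\circ\in\{-1,1\}$ and $m(t)-\mu_0=t/64$ on $[0,1/2]$. They have the same selection rate and the same distribution of $W_i$ given $D_i=1$.*

Part (ii) shows that the loss in the first two rows of the table does not come from ignorance of the bias function. To see its source, insert a few unselected units near the top of the index distribution. Every selected unit below them moves away from the boundary by the same amount. If the bias is linear in the rank, a change in the intercept offsets this move exactly. Only the selected units above the inserted ones, or the subsample, can reveal the insertion.

### 3.2 Asymptotic property

Measure the errors in the slopes by the following maxima, taken over recorded and selected units respectively:

$$\eta_n=\max_i\Big|\frac{1-F_W(\hat W_i)}{1-F_W(W_i)}-1\Big|,\qquad \zeta_n=\max_i|Z_i'(\hat\theta-\theta_0)|.$$

**Assumption 2.** The kernel $k$ is nonnegative and Lipschitz on $[0,\infty)$, vanishes outside $[0,1]$, and has $k(0)>0$.

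**Assumption 3.** The estimator $\hat\beta$ depends only on $(X_i,D_i,R_i)_{i\le n}$ and on data independent of the sample, and $\eta_n=o_p(1)$.

Known slopes give $\eta_n=\zeta_n=0$. Suppose instead that $W_i$ has a bounded hazard rate, that the regressors with estimated coefficients are bounded, and that $\hat\beta$ is consistent. Then $\eta_n=O_p(\|\hat\beta-\beta_0\|)$ and $\zeta_n=O_p(\|\hat\theta-\theta_0\|)$.

**Theorem 2.** *Let Assumptions 2 and 3 hold.*

*(i) Compute (2) with degree $\ell$ and $h=h_n^*$. Use weighted ranks if $\pi_n\ge n^{-(2+\alpha)/(3+2\alpha)}$ and selected-only ranks otherwise. Along any sequences $P_n\in\mathcal P(s,\alpha)$ and $\pi_n\in[0,1]$ for which $h_n^*\eta_n+\zeta_n=O_p(\rho_n)$, we have $\hat\mu-\mu_0=O_p(\rho_n)$.*

*(ii) Fix a law for which $m$ is twice continuously differentiable near zero and $U_i$ has a finite moment of order greater than two. Compute (2) with degree one and weighted ranks. Suppose that*

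$$nh^3\to\infty,\qquad nh^5=O(1),\qquad h^2q(5h)/\pi_n\to0,\qquad h\eta_n+\zeta_n=o_p((nh)^{-1/2}).$$

*Then*

$$\sqrt{nh}\Big(\hat\mu-\mu_0-\tfrac12m''(0)h^2\!\int u^2k^*(u)\,du\Big)\Rightarrow N\Big(0,\ \sigma^2\!\int k^*(u)^2du\Big),$$

*where $k^*(u)=(\kappa_2-\kappa_1u)k(u)/(\kappa_0\kappa_2-\kappa_1^2)$ and $\kappa_r=\int_0^1u^rk(u)\,du$.*

The limit in (ii) is Pan's. For $h\asymp n^{-1/5}$, the condition on $\pi_n$ holds whenever $n\pi_n\gtrsim n^{3/5}$, because $q(0+)=0$. The slopes then need only satisfy $\eta_n=o_p(n^{-1/5})$ and $\zeta_n=o_p(n^{-2/5})$.

**Corollary.** *With known slopes, $\rho_n$ is the minimax rate over $\mathcal P(s,\alpha)$. If $(s,\alpha)\ne(2,1)$, the complete-data rate $n^{-s/(2s+1)}$ is attainable if and only if $n\pi_n\gtrsim n^{(2s-1-\alpha)/(2s+1)}$. If $\pi_n=0$, the minimax rate is $n^{-(1+\alpha)/(3+2\alpha)}$ for every $s\ge2$.*

## 4 Efficient estimation in the intermediate range

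In this section the slopes are known, so $Y_i^\circ$ is observed when $D_i=1$. Fix a law $P$ of model (1).

**Assumption 4.** There are $c_0>0$ and $t_0\in(0,1/2]$ with $q(t_0)<1/2$ such that:

(i) $m$ is twice continuously differentiable on $[0,t_0]$, $\gamma:=m'(0)\ne0$, and $E|U_i|^{2+c_0}<\infty$;

(ii) $q$ has a continuous positive derivative on $(0,t_0]$, and $tq'(t)/q(t)\to\alpha\in(0,1)$ as $t\to0$;

(iii) $\Pr(U_i\in B,V_i\in I)\ge c_0\Pr(U_i\in B)\Pr(V_i\in I)$ for all Borel sets $B$ and intervals $I\subset(0,t_0]$.

**Assumption 5.** The solution $h=h_n$ of

$$\gamma^2h^2q(h)=\pi_n\sigma^2\tag{3}$$

satisfies $nh^3q(h)^2\to\infty$ and $nh^5\to0$.

Assumption 4(iii) is an overlap condition: no range of outcomes is absent among the units most reluctant to participate. When $q(t)\asymp t^\alpha$, Assumption 5 reads $n^{(1+\alpha)/(3+2\alpha)}\ll n\pi_n\ll n^{(3-\alpha)/5}$. This is the interior of the middle row of the table for $s=2$.

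Under Assumption 4, $\varepsilon_i$ has a heavier tail than $W_i$. The next example shows that this is compatible with a smooth, nonzero bias.

**Example.** Let $\Pr(\varepsilon_i>w)=\Pr(W_i>w)^\alpha$ with $\alpha\in(0,1)$, and let $0<|\gamma|\le\alpha/2$. Let $U_i\in\{-1,1\}$ have conditional mean

$$E[U_i\mid V_i=t]=-\gamma\alpha^{-1}t^{1-\alpha}\{1-(1+\alpha)t^\alpha\}.$$

Then $m(t)=\mu_0+\gamma t$, and Assumption 4 holds.

### 4.1 The efficiency bound

For $\alpha\in[0,1]$, put $\nu=1/(2+\alpha)$ and define

$$A_\alpha(x)=\frac{2\nu^\nu}{\Gamma(\nu)}\sqrt x\,K_\nu\big(2\nu x^{1/(2\nu)}\big),\qquad k_\alpha=-A_\alpha',\qquad c_\alpha=\nu^{2\nu-1}\frac{\Gamma(1-\nu)}{\Gamma(\nu)},$$

where $K_\nu$ is the modified Bessel function of the second kind. The function $A_\alpha$ is the decaying solution of $A''=x^\alpha A$ with $A(0)=1$. The efficiency bound is

$$v_n=\frac{c_\alpha\sigma^2}{nh_n}.$$

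Let $\mathcal N_\delta$ consist of the laws $\tilde P$ of model (1), with any index distribution, that satisfy

$$\|\tilde m-m\|_{C^2[0,t_0]}\le\delta,\quad \sup_{(0,t_0]}\Big|\frac{\tilde q}{q}-1\Big|\le\delta,\quad|\tilde\sigma^2-\sigma^2|\le\delta,\quad \tilde E|U_i|^{2+c_0}\le E|U_i|^{2+c_0}+\delta .$$

**Theorem 3.** *Let Assumptions 4 and 5 hold. Let $\mathcal L\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. For every $\delta>0$ and every sequence of estimators $\tilde\mu$,*

$$\liminf_{n\to\infty}\ \sup_{\tilde P\in\mathcal N_\delta}\tilde E\,\mathcal L\Big(\frac{\tilde\mu-\mu_0(\tilde P)}{\sqrt{v_n}}\Big)\ \ge\ E\,\mathcal L\big(N(0,1)\big).$$

The constant splits as $c_\alpha=\int k_\alpha^2+\int x^\alpha A_\alpha^2$. The first term comes from the outcomes and the second from the ranks. Rank errors accumulate like a random walk as one moves away from the boundary, so a wider window reduces the first term and increases the second. At $\alpha=0$ the kernel is $e^{-x}$, which recalls Muth's (1960) optimal weights for a random walk observed with noise.

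### 4.2 Kernel and bandwidth selection

Use weighted ranks and the pilot bandwidth $H=n^{-1/5}$. Let $\hat\gamma$ be the slope $\hat b_1$ from (2) with degree one, bandwidth $H$ and a kernel satisfying Assumption 2. Let $\hat\sigma^2$ be the sample variance of $Y_i^\circ$ over the selected units with $\hat T_i\le H$. Put

$$\hat J(x)=\frac1{n\pi_n}\#\{j:D_j=0,\ R_j=1,\ \hat T_j\le x\}.$$

Let $\hat\alpha$ be the point of $[0,1]$ nearest to $\log_2\{\hat J(2H)/\hat J(H)\}-1$. The sample analogue of (3) is

$$\hat h=\inf\{x>0:(1+\hat\alpha)\hat\gamma^2x\hat J(x)\ge\pi_n\hat\sigma^2\}.$$

With $\hat k_i=k_{\hat\alpha}(\hat T_i/\hat h)\,1\{\hat T_i\le H\}$, define

$$\hat\mu^E=\frac{\sum_{i:D_i=1}\hat k_i\,(Y_i^\circ-\hat\gamma\hat T_i)}{\sum_{i:D_i=1}\hat k_i},\qquad \hat v=\frac{c_{\hat\alpha}\hat\sigma^2}{n\hat h}.$$

**Theorem 4.** *Let Assumptions 4 and 5 hold. Along any sequence $P_n\in\mathcal N_{\delta_n}$ with $\delta_n\to0$,*

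$$\frac{\hat\mu^E-\mu_0(P_n)}{\sqrt{v_n}}\Rightarrow N(0,1),\qquad \frac{\hat v}{v_n}\xrightarrow{p}1 .$$

Hence $\hat\mu^E$ attains the bound of Theorem 3 as $\delta\to0$, and the interval $\hat\mu^E\pm1.96\sqrt{\hat v}$ has asymptotic coverage 95% along these sequences. The procedure requires no knowledge of $\alpha$, $\gamma$, $\sigma$ or $q$.

## 5 Conclusion

Over the classes considered, the kernel approach keeps its complete-data rate with a vanishing fraction of the unselected observations. This paper gives the smallest order of that fraction and the best possible rate below it. In the intermediate range, under Assumptions 4 and 5, rank estimation contributes to the first-order variance and leads to an explicit efficiency bound.

The minimax and efficiency statements take the slopes as known. Theorem 2 allows estimated slopes of a stated accuracy, but I have not constructed slope estimators for subsampled data. Exact constants at the two thresholds, and for $\alpha\in\{0,1\}$, remain open.

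## 6 Appendix

The letter $C$ denotes a constant that may change between lines. In the lower bounds, the conditional law of $(X_i,Z_i)$ given $W_i$ is the same under all the laws compared, so it cancels from the likelihood ratios.

### 6.1 Proofs of the Example and the Corollary

*Proof of the Example.* Here $q(t)=t^\alpha$, and $E[U_i\mid V_i=t]\,q'(t)$ is the derivative of $-\gamma t(1-t^\alpha)$. Therefore $E[U_i1\{V_i>t\}]=\gamma t(1-q(t))$. This gives $EU_i=0$ and $m(t)=\mu_0+\gamma t$. Since $|E[U_i\mid V_i]|\le1/2$, part (iii) holds with $c_0=1/2$. ∎

*Proof of the Corollary.* Combine Theorems 1(i) and 2(i). If $(s,\alpha)\neq(2,1)$, then $3+2\alpha<2s+1$. In that case $h_n^*\asymp n^{-1/(2s+1)}$ if and only if $\pi_n\gtrsim n^{-(2+\alpha)/(2s+1)}$. ∎

### 6.2 Proof of Theorem 1

I use the two-point method (Tsybakov, 2009, Chapter 2). Suppose the observed laws of one unit satisfy $n\chi^2(P_1,P_0)\le1/2$. By Pinsker's inequality, the two samples are within $1/2$ in total variation. Under one of the two laws, any estimator then errs by at least half the difference of the intercepts with probability at least $1/4$.

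**First step: two laws for part (ii).** Set

$$h=\bar h_n/4\le1/4,\qquad b=(n\bar h_n^{3+2\alpha})^{-1/2}\le1,\qquad\gamma=1/64 .$$

On $[0,1]$ define $q_0(x)=\{x+h^\alpha\min(x/h,1)\}/8$ and

$$a(x)=\begin{cases}\frac{1}{32}bh^{\alpha-1}\min(x,h-x),&0\le x\le h,\\[2pt] -\frac18bh^{1+\alpha}\min(x-\frac12,1-x),&\frac12\le x\le1,\\[2pt]0,&\text{otherwise.}\end{cases}$$

Then $q_0(x)\le x^\alpha/4$, and almost everywhere $q_0'\ge1/8$ and $|a'|\le bq_0'/4$. Integrating the last bound gives $|a|\le bq_0/4\le1/16$. The two triangles in $a$ have the same area $\Delta=bh^{1+\alpha}/128$, so $\int_0^1a=0$.

For $j=0,1$ let

$$p_j=1+ja,\qquad M_j(x)=\gamma x-j\gamma\int_{\min(x,h)}^ha,\qquad Q^j_x(\{\pm1\})=\frac{(1-q_0(x))(1\pm M_j(x))}{2p_j(x)} .$$

We have $|M_j|\le1/2$ and $|M_j'|\le2\gamma$. Hence, almost everywhere,

$$\frac{d}{dx}\log Q_x^j(\{\pm1\})\le-q_0'+2|a'|+2|M_j'|\le-\frac{q_0'}2+\frac1{16}\le0 .$$

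Also $Q_0^j$ is a probability measure. Lemma A.1 with $w(x)=-\log x$ now yields laws $P_0$ and $P_1$ of model (1). Their intercepts are $M_0(0)=0$ and $M_1(0)=-\gamma\Delta$.

**Second step: membership in $\mathcal P(s,\alpha)$.** Under $P_j$, the point $x$ has rank $t=x+j\int_0^xa\ge x$. If $t\le1/2$, then $x\le1/2$, and so $a(x)\ge0$. At such points

$$m(t)=M_j(x)=-j\gamma\Delta+\gamma t,\qquad q(t)=\frac{q_0(x)+ja(x)}{1+ja(x)}\le\frac54q_0(x)\le\frac5{16}t^\alpha .$$

Finally $\sigma^2\le1$. Thus Assumption 1 holds under both laws.

**Third step: distance between the laws.** A selected unit has subdensity $(1-q_0(x))(1+yM_j(x))/2$ in $(x,y)$. The selection rate and the law of the index among selected units are therefore the same for $j=0,1$. A recorded unselected unit has subdensity $\pi(q_0+ja)$. The probability of an unrecorded unit does not depend on $j$. Hence

$$\chi^2(P_1,P_0)=\int\frac{(1-q_0)(M_1-M_0)^2}{1-M_0^2}+\pi\int\frac{a^2}{q_0}\le2\gamma^2\Delta^2h+\frac{\pi b\Delta}2 .$$

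Since $\pi\le\bar h_n^{2+\alpha}$ and $nb^2\bar h_n^{3+2\alpha}=1$, we get $n\chi^2\le1/2$. The intercepts differ by

$$\gamma\Delta=\frac{\gamma}{128\cdot4^{1+\alpha}}(n\bar h_n)^{-1/2},$$

which proves (ii).

**Fourth step: part (i).** It remains to obtain the classical bound $n^{-s/(2s+1)}$ within the model. Let $\phi$ be smooth on $[0,\infty)$ and supported in $[0,1]$, with $\phi(0)=1$. Repeat the construction with

$$h=n^{-1/(2s+1)},\quad q_0(x)=x/8,\quad a=0,\quad M_0=0,\quad M_1(x)=c_1h^s\phi(x/h).$$

For small $c_1=c_1(s)$ we have $|M_1|\le1/2$ and $|M_1'|\le1/32$, so $Q_x^j$ is again nonincreasing. For small $c_1$, Assumption 1 also holds, and $n\chi^2\le c_1^2\int\phi^2\le1/2$. The intercepts differ by $c_1n^{-s/(2s+1)}$. Since $\rho_n$ is the larger of $n^{-s/(2s+1)}$ and $(n\bar h_n)^{-1/2}$, part (i) follows. ∎

### 6.3 Proof of Theorem 2

(i) Apply Lemma A.3 with $h=h_n^*$. Since $h\le n^{-1/(2s+1)}$, both $h^s$ and $\sqrt{h/n}$ are at most $\rho_n$.

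With weighted ranks, $h^{2+\alpha}\le\pi_n$. Therefore $hq(5h)/(n\pi_n)\le C/(nh)$.

With selected-only ranks, $h=n^{-1/(3+2\alpha)}$. Therefore $hq(5h)\le Ch^{1+\alpha}=C\rho_n$.

In both cases $r_n=O(\rho_n)$, and (7) gives the result.

(ii) The law belongs to $\mathcal P(2,0)$ for some $L$ and $t_0$, so Lemma A.3 applies. I use the notation of its proof. The hypotheses give $r_n+h\eta_n=o_p((nh)^{-1/2})$, which is also $o_p(h)$.

The functions $u^rk(u)$ are Lipschitz, and $O_p(nh)$ units have $T_i\le4h$. By (6), the law of large numbers and $q(0+)=0$, the entries of the Gram matrix converge to $\kappa_0,\kappa_1,\kappa_2$. The intercept weights of the selected units therefore satisfy

$$nh\,w_{0i}=k^*(T_i/h)+o_p(1)\,1\{T_i\le4h\}$$

uniformly in $i$, with a $\mathcal G$-measurable remainder.

Conditionally on $\mathcal G$, this remainder contributes $o_p((nh)^{-1/2})$ to $\sum_iw_{0i}e_i$. Moreover $\operatorname{Var}(U_i\mid V_i>t)\to\sigma^2$ as $t\to0$. Lyapunov's theorem then gives $\sqrt{nh}\sum_iw_{0i}e_i\Rightarrow N(0,\sigma^2\int k^{*2})$.

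The weights reproduce linear functions of $\hat T_i$, so

$$\sum_iw_{0i}m(\hat T_i)=\mu_0+\tfrac12m''(0)h^2\int u^2k^*(u)\,du+o_p(h^2).$$

The two remaining terms of (9) contribute $O_p(r_n+h\eta_n+\zeta_n)=o_p((nh)^{-1/2})$. ∎

### 6.4 Proof of Theorem 3

Write $h=h_n$, $d=\sigma/\sqrt{nh}$ and $b=d/(\gamma h)$. By Assumption 5 and (3),

$$\frac{b}{q(h)}\to0,\qquad \frac{n\pi_nb^2h}{q(h)}=1,\qquad n\pi_nd^2\to0.\tag{4}$$

**First step: a submodel.** Let $F$ be the law of $Y_i^\circ$, and let $r(x,y)=\Pr(V_i>x\mid Y_i^\circ=y)$. By Assumption 4(iii), for $F$-almost every $y$, the measure $-r(dx,y)$ dominates $c_0q'(x)\,dx$ on $(0,t_0]$. In particular, $r$ is bounded away from zero for $x\le t_0/2$.

Choose three functions:

- a bounded $\psi$ with $\int\psi\,dF=0$ and $\int y\psi(y)\,dF(y)=1$;
- a smooth $\phi$ with compact support in $(0,\infty)$, for which $\Phi(u)=\int_u^\infty\phi$ has $\Phi(0)\ne0$;
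- a smooth probability density $\chi$ with compact support in $(t_0/4,t_0/2)$.

For fixed $\tau\in\mathbb R$, define

$$a(x)=b\,\phi(x/h)-bh\,\Phi(0)\chi(x),\qquad u_\tau(x,y)=\tau d\,\Phi(x/h)(1-q(x))\psi(y),$$

$$p_\tau=1+\tau a,\qquad Q_x^\tau(dy)=\frac{r(x,y)-u_\tau(x,y)}{p_\tau(x)}\,F(dy).$$

Then $\int a=0$, and $a$, $a/q$ and $u_\tau$ tend to zero uniformly.

On the support of $\phi(\cdot/h)$ we have $q'\asymp q(h)/h$, and on the support of $\chi$ the derivative $q'$ is bounded below. Hence (4) gives $|a'|+|\partial_xu_\tau|=o(q')$ uniformly on $(0,t_0/2]$. The Stieltjes differential in $x$ of $(r-u_\tau)/p_\tau$ is

$$\frac{r(dx,y)-\partial_xu_\tau\,dx}{p_\tau}-\frac{(r-u_\tau)\tau a'}{p_\tau^2}\,dx\le(-c_0+o(1))\,q'(x)\,dx$$

on this interval. Nothing is changed for $x\ge t_0/2$. For large $n$, therefore, $Q_x^\tau$ is nonnegative and nonincreasing in $x$.

Apply Lemma A.1 with $w(x)=F_W^{-1}(1-x)$. Its last condition holds because $V_i<1$ whenever $w$ is unbounded below. This gives a law $P_{n,\tau}$ whose observed distribution is that of $P$ when $\tau=0$. Its outcome distribution is $(1-\tau d\Phi(0)\psi)F$, and its intercept is

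$$\mu_\tau=\mu_0-\tau d\,\Phi(0).$$

**Second step: $P_{n,\tau}\in\mathcal N_\delta$ for large $n$.** The density of the outcome distribution with respect to $F$ tends to one uniformly, so the two moment conditions hold.

The point $x$ has rank $\Lambda(x)=x+\tau\int_0^xa$. We have $\Lambda(t_0)=t_0$, and $\Lambda(x)/x\to1$ uniformly. The new nonselection probability satisfies

$$q_\tau(\Lambda(x))=\frac{q(x)+\tau a(x)}{1+\tau a(x)}.$$

Since $tq'(t)/q(t)$ is bounded, $q_\tau/q\to1$ uniformly on $(0,t_0]$.

The new regression function satisfies $m_\tau(\Lambda(x))=m(x)-\tau d\Phi(x/h)$. Put $\varrho(x)=m(x)-\mu_0-\gamma x$. Because $\gamma bh=d$, for $x\le t_0/4$ this reads

$$m_\tau(\Lambda(x))=\mu_\tau+\gamma\Lambda(x)+\varrho(x).$$

Differentiating twice gives

$$m_\tau''(\Lambda(x))=\frac{\varrho''(x)}{\Lambda'(x)^2}-\frac{\varrho'(x)\Lambda''(x)}{\Lambda'(x)^3}.$$

In this range, $\Lambda''=O(|b|/h)$, and $\Lambda''$ vanishes unless $x=O(h)$, where $\varrho'=O(h)$. The last term is therefore $O(|b|)=o(1)$. On $[t_0/4,t_0]$ we have $m_\tau\circ\Lambda=m$, and $\Lambda$ tends to the identity in $C^2$. Since $m''$ is uniformly continuous, $m_\tau\to m$ in $C^2[0,t_0]$.

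**Third step: local asymptotic normality.** The likelihood ratio of one observed unit is exactly $1+\tau S_n$, where

$$S_n=\begin{cases}-d\,\Phi(x/h)(1-q(x))\psi(y)/r(x,y)&\text{for a selected unit,}\\ a(x)/q(x)&\text{for a recorded unselected unit,}\\0&\text{otherwise.}\end{cases}$$

We have $ES_n=0$ and $\sup|S_n|\to0$. Also $r(x,y)\to1$ as $x\to0$, and $q(hu)/q(h)\to u^\alpha$ locally uniformly. By (4) and dominated convergence,

$$nES_n^2\to I:=\sigma^2\int\psi^2dF\int_0^\infty\Phi^2+\int_0^\infty u^{-\alpha}\phi(u)^2du .$$

The part of $a$ that involves $\chi$ contributes only $O(n\pi_nd^2)$. A Taylor expansion shows that the log likelihood ratio of the sample is $\tau\sum_iS_{ni}-\tau^2I/2+o_p(1)$, with $\sum_iS_{ni}\Rightarrow N(0,I)$.

The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) says the following. Under such an expansion, if $(\mu_\tau-\mu_0)/\sqrt{v_n}=\tau\dot\mu$, then the supremum over finite sets of $\tau$ of the limiting maximum risk is at least $E\mathcal L(N(0,\dot\mu^2/I))$. Here $v_n=c_\alpha d^2$, so $\dot\mu^2/I=\Phi(0)^2/(c_\alpha I)$.

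Finally, let $\psi\to(y-\mu_0)/\sigma^2$ in $L^2(F)$, by truncating, centering and rescaling. Let $\phi$ increase to $u^\alpha A_\alpha(u)$ through smooth cutoffs. By Lemma A.4, $\Phi$ increases to $k_\alpha$, so $\Phi(0)\to c_\alpha$ and

$$I\to\int k_\alpha^2+\int u^\alpha A_\alpha^2=c_\alpha .$$

Thus $\dot\mu^2/I\to1$. ∎

### 6.5 Proof of Theorem 4

Let $\mu_n,m_n,q_n$ refer to $P_n$, and put $\gamma_n=m_n'(0)$ and $e_i=Y_i^\circ-m_n(T_i)$. Keep $h=h_n$ and $d=\sigma/\sqrt{nh}$. Assumption 5 gives $h/H\to0$, $d/h\to0$ and $h^2/d\to0$. By Assumption 4(ii) there is $\alpha'<1$ such that, for all small $t\le t'$,

$$q(t')/q(t)\le(t'/t)^{\alpha'}.\tag{5}$$

Since the slopes are known, $\hat T_i=\hat S(T_i)$, where $\hat S(t)=n^{-1}\sum_j\omega_j1\{T_j\le t\}$.

**First step: three processes.** Define

$$\mathbb B_n(x)=\frac{\sum_iD_ie_i1\{T_i\le hx\}}{\sigma\sqrt{nh}},\qquad \mathbb G_n(x)=\frac\gamma d\{\hat S(hx)-hx\},\qquad \mathbb L_n(x)=\frac{\sum_iD_i1\{T_i\le hx\}}{nh}.$$

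The first two are centered. They are uncorrelated, because $E[e_i\mid T_i,D_i=1]=0$.

Uniform integrability gives $\operatorname{Var}(e_i\mid T_i=t,D_i=1)\to\sigma^2$ uniformly in $t\le8H$. Hence $\operatorname{Cov}(\mathbb B_n(x),\mathbb B_n(x'))\to x$ for $x\le x'$. By (3), again for $x\le x'$,

$$\operatorname{Cov}(\mathbb G_n(x),\mathbb G_n(x'))=\frac{\int_0^{hx}q_n}{hq(h)}+O(h^2)\to\frac{x^{1+\alpha}}{1+\alpha}.$$

On compact intervals, the summands of $\mathbb B_n$ satisfy Lindeberg's condition by the bound on the moments of order $2+c_0$. Those of $\mathbb G_n$ are uniformly $O((dn\pi_n)^{-1})=O((nh^3q(h)^2)^{-1/2})=o(1)$.

Before centering, each summand is a random multiple of the indicator of a half-line, and the limiting variance functions are continuous. The functional central limit theorem for triangular arrays (van der Vaart and Wellner, 1996, Theorem 2.11.1) therefore gives, uniformly on compact intervals,

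$$(\mathbb B_n,\mathbb G_n)\Rightarrow(\mathbb B,\mathbb G).$$

Here $\mathbb B$ and $\mathbb G$ are independent continuous Gaussian processes with independent increments, and their variances are $x$ and $x^{1+\alpha}/(1+\alpha)$. In particular, $\hat S(hx)/h\to x$ locally uniformly in probability.

For $1\le x\le8H/h$, Lemma A.2 and (5) give $E\sup_{u\le x}\{\mathbb B_n(u)^2+\mathbb G_n(u)^2\}\le Cx^2$. Summing over dyadic $x$ yields

$$\sup_{x\le4H/h}\frac{|\mathbb B_n(x)|+|\mathbb G_n(x)|}{(1+x)^2}=O_p(1).$$

Also $\mathbb L_n(x)\to x$ in probability. For $1\le2^j\le8H/h$, Chebyshev's inequality gives

$$\Pr\big(|2^{-j}\mathbb L_n(2^j)-1|>1/3\big)\le \frac{C}{nh2^j}.$$

With probability tending to one, therefore, $x/3\le\mathbb L_n(x)\le3x$ on $[1,4H/h]$.

**Second step: the pilot estimators.** Lemma A.3 with $s=2$ and bandwidth $H$ gives

$$\hat\gamma-\gamma_n=O_p\Big(H+\sqrt{q(H)/(n\pi_nH)}\Big).$$

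By (3) and (5),

$$\frac hd(\hat\gamma-\gamma_n)=O_p\bigg(\Big(\frac hH\Big)^{3/2}+\sqrt{\frac{hq(H)}{Hq(h)}}\bigg)=o_p(1).$$

In particular, $\hat\gamma\to\gamma$ in probability.

Let $x_n$ be $H$, $2H$, or $\lambda h$ for a fixed $\lambda>0$. For fixed $u>0$, the ratio $\hat S(ux_n)/x_n$ has mean $u$. By (3) and (5), its variance is $O(1/(nh^3))=o(1)$. The number of recorded unselected units with $T_j\le ux_n$ is binomial, with mean

$$n\pi_n\int_0^{ux_n}q_n=(1+o(1))\frac{n\pi_nu^{1+\alpha}x_nq(x_n)}{1+\alpha}\to\infty .$$

Taking $u$ slightly below and slightly above one shows that

$$\hat J(x_n)=(1+o_p(1))\,\frac{x_nq(x_n)}{1+\alpha}.$$

Hence $\hat\alpha\to\alpha$ in probability.

The set of units used for $\hat\sigma^2$ is determined by $(T_i,D_i,R_i)_{i\le n}$. Its size diverges, and it lies in $\{T_i\le4H\}$ with probability tending to one. The conditional law of large numbers gives $\hat\sigma^2\to\sigma^2$.

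It follows that

$$\frac{(1+\hat\alpha)\hat\gamma^2\lambda h\hat J(\lambda h)}{\pi_n\hat\sigma^2}\xrightarrow{p}\lambda^{2+\alpha}.$$

Since $x\hat J(x)$ is nondecreasing, $\hat h/h\to1$ in probability. Thus $\hat v/v_n\to1$ in probability.

**Third step: the limit distribution.** Let

$$f_n(x)=k_{\hat\alpha}\big(\hat S(hx)/\hat h\big)\,1\{\hat S(hx)\le H\},$$

so that $\hat k_i=f_n(T_i/h)$. This function is nonincreasing and right-continuous. By Lemma A.4, it converges to $k_\alpha$ locally uniformly in probability.

Since $\hat S(hx)\ge h\mathbb L_n(x)$, with probability tending to one $f_n$ vanishes for $x\ge4H/h$ and satisfies $f_n(x)\le Ce^{-x/4}$. The random measures $-df_n$ and $f_n\,d\mathbb L_n$ therefore have uniformly exponential tails. They converge weakly, in probability, to $-k_\alpha'(x)\,dx$ and $k_\alpha(x)\,dx$. In particular, $\int f_n\,d\mathbb L_n\to1$.

For the units with $\hat k_i>0$,

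$$Y_i^\circ-\hat\gamma\hat T_i-\mu_n=e_i-\hat\gamma(\hat T_i-T_i)+(\gamma_n-\hat\gamma)T_i+O(T_i^2).$$

The last two terms contribute $O_p(h|\hat\gamma-\gamma_n|+h^2)=o_p(d)$ to $\hat\mu^E$. Summation by parts in the first term gives

$$\frac{\hat\mu^E-\mu_n}{d}\int f_n\,d\mathbb L_n=\int\mathbb B_n(x-)\,(-df_n)(x)-\frac{\hat\gamma}\gamma\int\mathbb G_nf_n\,d\mathbb L_n+o_p(1).$$

This identity is pathwise, so it does not matter that $f_n$ depends on the outcomes.

By the exponential tails and the weighted bound of the first step, the integrals over $(M,\infty)$ are negligible as $M\to\infty$, uniformly for large $n$. On $[0,M]$, the processes converge to continuous limits and the measures converge to nonrandom limits. The right side therefore converges in law to

$$-\int\mathbb B\,k_\alpha'\,dx-\int\mathbb G\,k_\alpha\,dx=\int k_\alpha\,d\mathbb B-\int A_\alpha\,d\mathbb G .$$

This variable is centered normal with variance $\int k_\alpha^2+\int x^\alpha A_\alpha^2=c_\alpha$. Since $v_n=c_\alpha d^2$, the theorem follows. ∎

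### 6.6 Several lemmas

**Lemma A.1.** *Let $p$ be a positive probability density on $(0,1)$. Let $w$ be strictly decreasing on $(0,1)$, with $w(0+)=\infty$. Let $(Q_x)_{0\le x<1}$ be measures on $\mathbb R$ such that $Q_0$ is a probability measure with finite variance and each $Q_x(B)$ is nonincreasing and right-continuous in $x$. Suppose that $w$ is bounded below or that $Q_x(\mathbb R)\to0$ as $x\to1$.*

*Then there is a law of model (1) in which $W=w(\xi)$ with $\xi\sim p$, $T=\int_0^\xi p$, $Y^\circ\sim Q_0$, and $\Pr(Y^\circ\in B,D=1\mid\xi=x)=Q_x(B)$.*

*Proof.* Put $Q_1=0$. The function $Q_0(-\infty,y]-Q_x(-\infty,y]$ is the distribution function of a pair $(Y^\circ,\xi^*)$ in $\mathbb R\times(0,1]$. Take this pair independent of $\xi$ and set $\varepsilon=w(\xi^*)$, with $w(1)=\inf w$. Then $\varepsilon$ is almost surely finite, and $D=1\{\xi<\xi^*\}$. ∎

**Lemma A.2.** *For independent and identically distributed pairs $(T_j,\xi_j)$,*

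$$E\sup_{t\le b}\Big|\frac1n\sum_j\big(\xi_j1\{T_j\le t\}-E[\xi_j1\{T_j\le t\}]\big)\Big|^2\le\frac{16}nE[\xi_1^21\{T_1\le b\}].$$

*Proof.* Symmetrization with random signs costs a factor of four. Given the data, sort the terms by $T_j$. The symmetrized partial sums form a martingale, and Doob's inequality costs another factor of four. ∎

**Lemma A.3.** *Let $P_n\in\mathcal P(s,\alpha)$, $h\to0$ and $nh\to\infty$, and let Assumptions 2 and 3 hold. Put*

$$r_n=\sqrt{h/n}+\begin{cases}\sqrt{hq(5h)/(n\pi_n)}&\text{for weighted ranks,}\\ hq(5h)&\text{for selected-only ranks.}\end{cases}$$

*With probability tending to one, every selected unit with $\hat T_i\le h$ has $T_i\le4h$. Moreover,*

$$\max_{i:D_i=1,\,T_i\le4h}|\hat T_i-T_i|=O_p(r_n+h\eta_n),\tag{6}$$

*and for $r=0,1$ the fit (2) of degree $\ell$ satisfies*

$$h^r\{\hat b_r-m^{(r)}(0)\}=O_p\big(h^s+(nh)^{-1/2}+r_n+h\eta_n+\zeta_n\big).\tag{7}$$

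*Proof.* Let $\hat S(t)=n^{-1}\sum_j\omega_j1\{T_j\le t\}$ and $\lambda=(1+\eta_n)/(1-\eta_n)$. We may assume $1\le\lambda\le5/4$. By the definition of $\eta_n$, $j\preceq i$ implies $T_j\le\lambda T_i$, and $T_j<T_i/\lambda$ implies $j\preceq i$. Hence

$$\hat S\big((T_i/\lambda)-\big)\le\hat T_i\le\hat S(\lambda T_i).\tag{8}$$

The number of selected units with $T_j\le3h$ is binomial with mean at least $3nh/2$. It exceeds $nh$ with probability tending to one, which proves the first claim.

With weighted ranks, $E\hat S(t)=t$ and $E[\omega_j^21\{T_j\le5h\}]\le5h\{1+q(5h)/\pi_n\}$. With selected-only ranks, $E\hat S(t)=t-\int_0^tq$ and $\omega_j\le1$. In both cases Lemma A.2 gives $\sup_{t\le5h}|\hat S(t)-t|=O_p(r_n)$. Together with (8), this proves (6).

Next consider the Gram matrix

$$\Sigma_n=\frac1{nh}\sum_{i:D_i=1}k(\hat T_i/h)\,z(\hat T_i/h)z(\hat T_i/h)',\qquad z(u)=(1,u,\dots,u^\ell)'.$$

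Choose $u_0>0$ such that $k\ge k(0)/2$ on $[0,u_0]$, and fix a small $b>0$. By Markov's inequality, $\hat S(2bh)\le u_0h$ with probability at least $1-2b/u_0$. On that event, every selected unit with $T_i\le bh$ has $\hat T_i/h\le u_0$. With probability tending to one there are at least $bnh/3$ such units, and their values $\hat T_i/h$ are at least $1/(nh)$ apart.

For a unit vector $v$, the set $\{u\in[0,1]:|v'z(u)|\le\epsilon\}$ consists of at most $\ell+1$ intervals. Their total length tends to zero with $\epsilon$, uniformly in $v$. For a suitable $\epsilon=\epsilon(b)$ and large $n$, the set contains at most $bnh/6$ of these values. The least eigenvalue of $\Sigma_n$ is then at least $k(0)\epsilon^2b/12$. Since $b$ is arbitrary, $\Sigma_n^{-1}=O_p(1)$.

It follows that $h^r\hat b_r=\sum_iw_{ri}(Y_i-Z_i'\hat\theta)$ with $\max_i|w_{ri}|=O_p(1/(nh))$. The weights vanish outside the selected units with $\hat T_i\le h$, of which there are at most $nh$. They reproduce polynomials in $\hat T_i$ of degree $\ell$. Write

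$$Y_i-Z_i'\hat\theta=m(\hat T_i)+e_i+\{m(T_i)-m(\hat T_i)\}-Z_i'(\hat\theta-\theta_0),\qquad e_i=Y_i^\circ-m(T_i).\tag{9}$$

By Taylor's theorem, the first term contributes $h^rm^{(r)}(0)+O_p(h^s)$. By (6) and $|m'|\le L$, the last two contribute $O_p(r_n+h\eta_n+\zeta_n)$.

For the second term, let $\mathcal G$ be generated by $(X_i,Z_i,D_i,R_i)_{i\le n}$ and the independent data in Assumption 3. The weights are $\mathcal G$-measurable. Given $\mathcal G$, the $e_i$ of the selected units with $T_i\le t_0$ are independent and centered, with variances at most $2L$. This term therefore contributes $O_p((nh)^{-1/2})$, which proves (7). ∎

**Lemma A.4.** *For $\alpha\in[0,1]$, $k_\alpha$ is a decreasing probability density on $[0,\infty)$, and $k_\alpha(x)=\int_x^\infty u^\alpha A_\alpha(u)\,du$. It is jointly continuous in $(\alpha,x)$, and $k_\alpha(x)\le Ce^{-x}$ uniformly in $\alpha$. Moreover,*

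$$k_\alpha(0)=\int_0^\infty k_\alpha^2+\int_0^\infty x^\alpha A_\alpha^2=c_\alpha .$$

*Proof.* I use the differential equation, the expansion at zero and the integral representation of $K_\nu$ (Olver et al., 2010, Chapter 10). They give $A_\alpha''=x^\alpha A_\alpha$, $A_\alpha(x)=1-c_\alpha x+o(x)$, and

$$A_\alpha(x)=\frac1{\Gamma(\nu)}\int_0^\infty u^{\nu-1}\exp\big(-u-\nu^2x^{2+\alpha}/u\big)\,du .$$

Thus $A_\alpha$ is positive, convex, decreasing to zero and jointly continuous. Consequently $A_\alpha'\to0$ at infinity, which gives the first assertions.

On $[1,\infty)$ we have $A_\alpha''\ge A_\alpha$, so $e^{-x}(A_\alpha'+A_\alpha)$ is nondecreasing with limit zero. Hence $A_\alpha'\le-A_\alpha$ there, and $A_\alpha(x)\le e^{1-x}$ for all $x\ge0$. Dominated convergence now gives the joint continuity of $k_\alpha$. Convexity gives $k_\alpha(x)\le A_\alpha(x-1)\le e^{2-x}$ for $x\ge1$, while $k_\alpha\le c_\alpha\le C$ everywhere.

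Finally, integration by parts gives $\int(A_\alpha')^2+\int A_\alpha A_\alpha''=-A_\alpha'(0)=c_\alpha$. ∎

## References

Andrews, D. W. K. and M. M. A. Schafgans (1998). Semiparametric estimation of the intercept of a sample selection model. *Review of Economic Studies* 65, 497–517.

Arulampalam, W., V. Corradi and D. Gutknecht (2023). Intercept estimation in nonlinear selection models. *Econometric Theory*, doi:10.1017/S0266466623000105.

Bloom, D. E. and M. R. Killingsworth (1985). Correcting for truncation bias caused by a latent truncation variable. *Journal of Econometrics* 27, 131–135.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics* 32, 189–218.

Cosslett, S. R. (1981). Maximum likelihood estimator for choice-based samples. *Econometrica* 49, 1289–1316.

Devereux, P. J. and G. Tripathi (2009). Optimally combining censored and uncensored datasets. *Journal of Econometrics* 151, 17–32.

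Goh, C. (2018). Rate-optimal estimation of the intercept in a semiparametric sample-selection model. arXiv:1710.01423.

Hansen, M. H. and W. N. Hurwitz (1946). The problem of non-response in sample surveys. *Journal of the American Statistical Association* 41, 517–529.

Heckman, J. J. (1979). Sample selection bias as a specification error. *Econometrica* 47, 153–161.

Heckman, J. J. (1990). Varieties of selection bias. *American Economic Review* 80, 313–318.

Manski, C. F. and S. R. Lerman (1977). The estimation of choice probabilities from choice based samples. *Econometrica* 45, 1977–1988.

Muth, J. F. (1960). Optimal properties of exponentially weighted forecasts. *Journal of the American Statistical Association* 55, 299–306.

Olver, F. W. J., D. W. Lozier, R. F. Boisvert and C. W. Clark, eds. (2010). *NIST Handbook of Mathematical Functions*. Cambridge University Press.

Pan, Z. (2023). On semiparametric estimation of the intercept of the sample selection model: a kernel approach. arXiv:2302.05089.

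Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Annals of Statistics* 8, 1348–1360.

Stute, W. (1984). Asymptotic normality of nearest neighbor regression function estimates. *Annals of Statistics* 12, 917–926.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Yang, S.-S. (1981). Linear functions of concomitants of order statistics with application to nonparametric estimation of a regression function. *Journal of the American Statistical Association* 76, 658–662.

Zhang, Y., A. Chakrabortty and J. Bradic (2021). Double robust semi-supervised inference for the mean: selection bias under MAR labeling with decaying overlap. arXiv:2104.06667.
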